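# Lower Bounds for Computing Nested Gradient Descent Trajectories from Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

This article studies how many gradient evaluations are needed to follow least squares trajectories in which variables enter at a gradient threshold $\tau$ and never leave. Between two entries, series expansions can converge faster than any geometric rate. We show that in the worst case no algorithm keeps this speed across entries. Consider least angle regression, or nested threshold gradient descent (NTGD), proportional gradient shrinkage or threshold ridge regression with a fixed $0<\tau\le1$. Finding a single point of the trajectory within a small constant relative error requires order $p$ evaluations, even if the $p$ covariates are standardized and their Gram matrix has condition number at most 14. We also determine the minimax backward error of NTGD on $[0,T]$. For Gram matrices of norm at most $\lambda$ and responses of norm at most one, the best error attainable with $N$ evaluations is of order $T(\lambda/N)^{3/2}$, provided that $0<\tau<1$, $\lambda T\ge6$, $N\ge C_\tau(\lambda T)^2$ and $p\ge40N$. The lower bounds cover adaptive randomized algorithms.

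**Key Words:** Backward error; Least angle regression; Matrix–vector complexity; Regularization path; Variable selection.

## 1. INTRODUCTION

Many regression procedures produce a trajectory of fitted models, along which variables are admitted as their gradients become large. In large problems, the cost of following the trajectory is naturally measured in gradient evaluations. This article gives limits on the accuracy that a given number of evaluations can buy.

For a design $X$ with $p$ columns and a response $y$, write

$$L(\beta)=\|y-X\beta\|^2/2,\qquad G=X^{tr}X,\qquad z=X^{tr}y. \tag{1.1}$$

The negative gradient along a curve $\beta(t)$ is $g(t)=z-G\beta(t)$. Given a threshold $\tau$, define the entry times and the active set by

$$t_j=\inf\{t\ge0:|g_j(t)|\ge\tau\|g(t)\|_\infty\},\qquad A=A(t)=\{j:t_j\le t\}. \tag{1.2}$$

We study the nested generalized gradient descent trajectories of Zhang (2007), started at $\beta(0)=0$:

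$$\beta_A'(t)=q_t(G_{AA})\,g_A(t),\qquad \beta_j(t)=0\quad(j\notin A). \tag{1.3}$$

We consider three kernels:

$$q_t(\mu)=1,\qquad q_t(\mu)=1/\mu,\qquad q_t(\mu)=1/(1+t\mu). \tag{1.4}$$

They give nested threshold gradient descent (NTGD), proportional gradient shrinkage (PGS), and nested threshold ridge regression (NTRR), respectively. NTGD is a modification of the method of Friedman and Popescu (2004). PGS with $\tau=1$ is least angle regression (LARS; Efron, Hastie, Johnstone, and Tibshirani 2004), timed so that $\|g(t)\|_\infty=e^{-t}\|z\|_\infty$.

An *algorithm with $N$ evaluations* receives $z$ and the parameters of the problem. It learns about $G$ only through at most $N$ products $Gv$, each of which is equivalent to one gradient evaluation. The vectors $v$ may be chosen adaptively and at random. All other computation is exact and free, so $p$ evaluations determine the whole trajectory.

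Let $\lambda\ge\lambda_{\max}(G)$. On an interval of length $T$ with a constant active set, Theorem 3 of Zhang (2007) bounds the error of an $N$-term series for NTGD by a multiple of $(e\lambda T/N)^N$, for $N\ge\lambda T$. Discretization at the same cost has error of order $1/N$. Zhang restricted the comparison to one interval because the knots depend on the trajectory. We ask how much of this advantage any algorithm can retain across knots.

Section 2 records two facts about random matrices. In Section 3 we prove, for all three kernels and every fixed $0<\tau\le1$, that a small constant relative error in $\beta(1)$ already costs order $p$ evaluations in the worst case. In Section 4 we adopt a more forgiving criterion, which allows small errors in the gradient and hence in the selection of variables. Under the conditions stated in the abstract, the optimal error for NTGD is then of order $T(\lambda/N)^{3/2}$. A two-term series with adaptive restarts attains it.

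Earlier work points in several related directions. For a constant active set, Krylov methods improve on the Taylor series (Hochbruck and Lubich 1997). Braverman, Hazan, Simchowitz, and Woodworth (2020) proved a lower bound of order $p$ for least squares using ill-conditioned matrices. Dereziński, Epperly, and Meyer (2026) showed that positive definite systems with condition number $\kappa$ require order $\sqrt\kappa\log(1/\epsilon)$ products in high dimension. These bounds do not grow with $p$ when conditioning and accuracy are fixed, as they are in Section 3.

For penalized paths, Gärtner, Jaggi, and Maria (2012) and Mairal and Yu (2012) constructed exponentially many knots, whereas (1.3) has at most $p$. Upper bounds for approximating penalized paths appear in Mairal and Yu (2012), Ndiaye et al. (2019), and Dong, Grigas, and Gupta (2024). Lower bounds for initial value problems, such as those of Heinrich and Milla (2008), concern unknown nonlinear vector fields in fixed dimension. We know of no earlier lower bound on the gradient complexity of LARS or NTGD.

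Below, $\|\cdot\|$ is the Euclidean or operator norm, $\mathbf e_k$ is a coordinate vector, and $\mathbf 1$ is a vector of ones. We specify a dataset by a positive definite $G$ and a vector $z$, taking $X=G^{1/2}$ and $y=G^{-1/2}z$.

## 2. THE INFORMATION IN MATRIX–VECTOR PRODUCTS

Let $M$ be a random $m\times m$ matrix. In each of $N$ rounds, an algorithm chooses $v$ and $w$ and observes $Mv$ and $M^{tr}w$. Let $\mathcal F$ be generated by these observations and the algorithm's own randomness.

**Proposition 1.** *(i) Suppose $M=Z$ has independent $N(0,1)$ entries, $N\le m/25$, and $m$ exceeds an absolute constant. With probability at least $0.6$, any given $\mathcal F$-measurable $\hat s\in\{-1,1\}^m$ satisfies $\hat s_k\ne\operatorname{sgn}(Z_{kk})$ for at least $m/50$ indices $k$.*

*(ii) Suppose $M=O$ is uniformly distributed on the orthogonal group and $N\le m/8$. Any $\mathcal F$-measurable unit vectors $\hat o_1,\dots,\hat o_m$ satisfy*

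$$P\Big\{\sum_k\hat o_k^{tr}O\mathbf e_k\ge\sqrt3\,m/2\Big\}\le10/m^2 .$$

**Remark.** The conditioning argument below is standard; see Simchowitz, El Alaoui, and Recht (2018) and Dereziński et al. (2026, Section 3). Amsel et al. (2024) proved adaptive lower bounds for diagonal estimation. Our contribution lies in the reductions of Sections 3 and 4.

**Proof:** Each query is determined by earlier answers and independent randomness. By induction on the rounds, conditioning on $\mathcal F$ therefore has the same effect on $M$ as conditioning on the observed products with the queries held fixed.

(i) There are $\mathcal F$-measurable orthogonal projections $\Pi_1,\Pi_2$ of rank at most $N$ such that, conditionally, $Z$ is distributed as $\bar Z+(I-\Pi_1)Z'(I-\Pi_2)$. Here $\bar Z=E(Z\mid\mathcal F)$ and $Z'$ is an independent copy of $Z$. Thus

$$\operatorname{var}(Z_{kk}\mid\mathcal F)\ge1-\|\Pi_1\mathbf e_k\|^2-\|\Pi_2\mathbf e_k\|^2,$$

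which gives $E\sum_k\bar Z_{kk}^2\le2N$. The conditional variance of $S=\sum_k\hat s_kZ_{kk}$ is at most $m$. Hence $ES^2\le m(2N+1)$ and $P\{S>m/2\}\le0.32+4/m$.

With probability tending to one, $\sum_k|Z_{kk}|\ge0.79m$ and $\sum_kZ_{kk}^2\le1.05m$. If also $S\le m/2$, the number $H$ of wrong signs satisfies

$$0.29m\le\sum_k|Z_{kk}|-S\le2(1.05mH)^{1/2}.$$

This gives $H\ge m/50$.

(ii) The observations determine $O$ on a subspace $V$ of dimension at most $2N$. Conditionally, $O$ restricted to $V^\perp$ is a uniform isometry onto $(OV)^\perp$. The matrix $\hat O$ with columns $\hat o_k$ has squared Frobenius norm $m$. The contribution of $V$ to $\operatorname{trace}(\hat O^{tr}O)$ is therefore at most $(2Nm)^{1/2}\le m/2$. The contribution of $V^\perp$ has second moment at most $m/(m-2N)\le4/3$. Chebyshev's inequality completes the proof. $\square$

## 3. THE COST OF ONE POINT OF A NESTED TRAJECTORY

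**Theorem 1.** *There are absolute constants $c>0$ and $p_0$ with the following property. Fix a kernel in (1.4), $0<\tau\le1$, and $p\ge\max(p_0,\tau^{-2})$. There is a distribution on datasets with $p$ variables such that:*

*(i) Every dataset has $G_{jj}=1$ and all eigenvalues of $G$ in $[1/7,2]$. No two variables enter at the same time in $[0,1]$.*

*(ii) If an algorithm with $N\le p/125$ evaluations returns a vector $b$, then*

$$P\{\|b-\beta(1)\|\ge c\|\beta(1)\|\}\ge1/2 .$$

*(iii) If it returns a set of variables, then with probability at least $1/2$ that set differs from $A(1)$ in at least $p/250$ elements.*

**Remark.** The order $p$ is optimal. The theorem also separates LARS from the LASSO. Under (i), the proximal gradient map for the LASSO with step $1/2$ is a contraction with factor $13/14$. Thus $N$ evaluations give the LASSO solution at any prescribed penalty within relative error $(13/14)^N$, whatever the dimension.

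### 3.1 THE CONSTRUCTION

We arrange many close contests for entry, at distinct times. Each is decided by one diagonal element of a hidden matrix, and nesting makes the decision permanent. The contests use the familiar three-variable violation of the irrepresentable condition (Zhao and Yu 2006).

**Example 1.** Let $m=\lfloor(p-1)/4\rfloor$, $\rho=3/5$, and

$$u(t)=\exp\Big\{-\int_0^tq_x(1)\,dx\Big\}.$$

Thus $u(t)$ is $e^{-t}$ or $1/(1+t)$. For $1\le k\le m$, put $\sigma_k=k/(2m)$, $\sigma_k'=\sigma_k-1/(4m)$ and $a_k=\tau u(\sigma_k)$.

There is a *leader*, labeled 0. For each $k$ there is a *ramp* $r_k$ and a triple consisting of a *target* $s_k$ and two *guards* $c_k,c_k'$. For a small $\eta>0$, set

$$z_0=1,\qquad z_{r_k}=\tau u(\sigma_k'),\qquad z_{s_k}=z_{c_k'}=a_k,\qquad z_{c_k}=a_k+\eta^2 .$$

The matrix $B$ with entries $B_{ik}=\tau\{u(\sigma_i')-u(\sigma_k)\}_+$ is triangular with positive diagonal. Given an $m\times m$ matrix $Z$, let $G$ be symmetric with unit diagonal and

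$$G_{s_kc_k}=G_{s_kc_k'}=\rho,\qquad G_{s_kr_i}=\eta(ZB^{-1})_{ki}. \tag{3.1}$$

All other off-diagonal entries vanish. Any remaining variables have $z_j=0$ and never enter. The vector $z$ does not depend on $Z$.

**Proposition 2.** *Fix $Z$ with no zero on its diagonal. For all sufficiently small $\eta$, Example 1 satisfies Theorem 1(i). Moreover, $s_k\notin A(1)$ if $Z_{kk}>0$, and $|\beta_{s_k}(1)|\ge\tau/20$ if $Z_{kk}<0$.*

**Proof:** *Step 1: One triple at $\eta=0$.* Write $\sigma=\sigma_k$ and $a=a_k$. Suppose a subset $J$ of the triple is activated at time $\sigma$, and no other member is activated before $t\in(\sigma,1]$. Then

$$g_J(t)=a\phi(G_{JJ})\mathbf 1,\qquad\beta_J(t)=a\psi(G_{JJ})\mathbf 1,\qquad\psi(\mu)=\{1-\phi(\mu)\}/\mu,$$

where for the three kernels, respectively,

$$\phi(\mu)=e^{-\mu(t-\sigma)},\qquad\phi(\mu)=e^{-(t-\sigma)},\qquad\phi(\mu)=\frac{1+\sigma\mu}{1+t\mu}.$$

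Both $\phi$ and $\psi$ are positive and nonincreasing in $\mu$. Also $a\phi(1)=\tau u(t)$ and $1/e\le\phi(1)<1$. There are three cases.

(a) *$J$ does not contain both guards.* Any active gradients equal $a\phi(1)$ or $a\phi(1+\rho)$, so they lie in $(0,\tau u(t)]$. An inactive guard has gradient at least $a-\rho a\psi(1)>\tau u(t)$.

(b) *$J$ consists of the two guards.* Their gradients equal $\tau u(t)$. The target has gradient $a\{1.2\phi(1)-0.2\}$, which lies in $(0,\tau u(t))$.

(c) *$J$ is the whole triple.* List the target last. The vector $\mathbf 1$ has coefficients $\alpha_\pm=1\pm2^{-1/2}$ on the eigenvectors $(1,1,\pm\sqrt2)/2$, whose eigenvalues are $\mu_\pm=1\pm\rho\sqrt2$. With $\phi_\pm=\phi(\mu_\pm)$, the gradients of a guard and of the target are

$$a(\alpha_+\phi_++\alpha_-\phi_-)/2,\qquad a(\alpha_+\phi_+-\alpha_-\phi_-)/\sqrt2 .$$

Both are at most $\tau u(t)$ in absolute value. For the target, this follows from $0<\phi_+\le\phi(1)\le\phi_-\le e\phi(1)$. For a guard, it follows from $\alpha_+>5\alpha_-$ and

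$$\phi_--\phi(1)\le3\{\phi(1)-\phi_+\}.$$

Indeed, both differences vanish for PGS. Their ratio is $e^{\rho\sqrt2(t-\sigma)}$ for NTGD and $(1+t\mu_+)/(1+t\mu_-)$ for NTRR.

In case (c), the target's coefficient is $a\{\alpha_+\psi(\mu_+)-\alpha_-\psi(\mu_-)\}/\sqrt2$. At $t=1$, NTGD and NTRR have $\psi(\mu_+)\ge(1-\sigma)/3$ and $\psi(\mu_-)\le1-\sigma$. Since $\sigma\le1/2$, the coefficient exceeds $0.09a$. For PGS it equals $-(5/7)(1-e^{\sigma-1})a$. As $a>0.6\tau$, all three kernels give

$$|\beta_{s_k}(1)|>\tau/20. \tag{3.2}$$

*Step 2: The limit as $\eta\to0$.* It suffices to prove the proposition along a subsequence of any given sequence $\eta\to0$. Replace entry times greater than 1 by $\infty$, and choose a subsequence along which all entry times converge in $[0,1]\cup\{\infty\}$.

The coefficients of the linear equation (1.3) are uniformly bounded and converge except at finitely many times. Hence $\beta$ and $g$ converge uniformly on $[0,1]$ to the solution with $\eta=0$ and the limiting entry times. This limit inherits three properties:

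1. $|g_j(t)|\le\tau\|g(t)\|_\infty$ for $t<t_j$.
2. $|g_j(t_j)|\ge\tau\|g(t_j)\|_\infty$ for finite $t_j$.
3. The maximum $\|g(t)\|_\infty$ is attained at some $j$ with $t_j\le t$.

In the limit, the leader, the ramps and the triples form mutually orthogonal blocks, and $g_0=u$. Call $\sigma_k'$ the scheduled time of ramp $k$, and $\sigma_k$ that of triple $k$. By property 2, no member of a block enters before its scheduled time.

We claim that each ramp enters on schedule, and that each triple follows case (b) or (c) on all of $(\sigma_k,1]$. Proceed by induction in order of scheduled times. Earlier blocks have absolute gradients at most $\tau u$. On a short interval after the next scheduled time, the active subset of the next block is constant, and its absolute gradients are at most $\tau u$ by Step 1. The same holds for an active ramp, whose gradient is $\tau u$. Property 3 therefore gives $\|g\|_\infty=u$ on this interval. Property 1 now excludes an inactive ramp and case (a). In case (b), property 2 prevents the target from entering later. This proves the claim.

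In particular, the limiting ramp coefficients satisfy $\beta_{r_i}(\sigma_k)=B_{ik}$. Put $\xi_k(t)=\sum_i(ZB^{-1})_{ki}\beta_{r_i}(t)$. Then

$$\xi_k(t)\to Z_{kk}\quad\text{as }\eta\to0\text{ and }t\to\sigma_k. \tag{3.3}$$

If $\tau<1$, uniform convergence also shows that $\|g\|_\infty=g_0=u$ on $[0,1]$ for small positive $\eta$.

*Step 3: The outcome of a contest.* Take $\eta>0$ small and drop the index $k$. While both guards are inactive, $g_c-g_{c'}=\eta^2$. Their gradients are near $a>0$ when they enter, so $t_c<t_{c'}$.

At the first entry in the triple, the gradients of $c,c',s$ are $a+\eta^2$, $a$ and $a-\eta\xi$. If $Z_{kk}<0$, the last is strictly the largest by (3.3). The target then enters first and alone. The limit is case (c), and (3.2) applies.

Now let $Z_{kk}>0$, and suppose that $t_s\to\sigma$. Before $t_s$, each guard is orthogonal to every other active variable. Therefore

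$$\beta_j(t)=z_j\{1-u(t)/u(t_j)\}_+,\qquad j\in\{c,c'\},\quad t\le t_s,$$

so $\beta_c\ge\beta_{c'}\ge0$. At time $t_s$ we have $g_s>0$ and

$$g_{c'}-g_s=\rho\beta_c-(1-\rho)\beta_{c'}+\eta\xi>0. \tag{3.4}$$

On the other hand, $g_{c'}(t_s)\le\tau\|g(t_s)\|_\infty$. This is immediate if $t_{c'}\ge t_s$ or $\tau=1$. In the remaining case, $a=\tau u(t_{c'})$, so $g_{c'}(t_s)=\tau u(t_s)$. Thus (3.4) contradicts the entry of $s$ at $t_s$. The limit must be case (b), and $s\notin A(1)$ for small $\eta$.

Entries within a triple are distinct, and different blocks have different limiting entry times. Finally, the eigenvalues of $G$ converge to $1$ and $1\pm\rho\sqrt2$, all of which lie in $(1/7,2)$. $\square$

### 3.2 PROOF OF THEOREM 1

Let $Z$ have independent $N(0,1)$ entries. By Proposition 2 and dominated convergence, there is a nonrandom $\eta>0$ for which its conclusions hold on an event $\mathcal E$ of probability at least $0.9$. The required distribution is that of Example 1 conditioned on $\mathcal E$. Off $\mathcal E$, extend the algorithm arbitrarily wherever it is undefined, within the same budget.

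A product with $G$ can be formed from one product with $Z$ and one with $Z^{tr}$. For large $p$ we have $m\ge p/5$, so $N\le m/25$. Given the output $b$, set $\hat s_k=-1$ if $|b_{s_k}|>\tau/40$ and $\hat s_k=1$ otherwise. By Proposition 1(i), at least $m/50$ signs are wrong with conditional probability at least $1/2$ given $\mathcal E$. Each wrong sign forces an error of at least $\tau/40$ in the corresponding coordinate. Thus

$$\|b-\beta(1)\|\ge(\tau/40)(p/250)^{1/2}.$$

The loss decreases along (1.3), so $\beta^{tr}G\beta\le2z^{tr}\beta$. Hence $\|\beta(1)\|\le14\|z\|\le14\tau(2p)^{1/2}$ for small $\eta$, which proves (ii). For (iii), set $\hat s_k=-1$ exactly when the returned set contains $s_k$. $\square$

## 4. THE BACKWARD ERROR OF THE ENTIRE NTGD PATH

Example 1 relies on close contests, and a user might accept either outcome. We therefore turn to a criterion in the spirit of defect control for differential equations (Enright 1989).

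Call $b:[0,T]\to\mathbb R^p$ a *$\delta$-path* if there is a right-continuous function $\hat g$ such that

$$\|\hat g(t)-\{z-Gb(t)\}\|\le\delta,\qquad b(t)=\int_0^t\hat P(x)\hat g(x)\,dx,\qquad0\le t\le T. \tag{4.1}$$

Here $\hat P(t)$ projects onto the active set obtained by applying (1.2) to $\hat g$. An algorithm need only return $b$. In this section, $g=z-Gb$, $\varepsilon=\hat g-g$, entry times refer to $\hat g$, and derivatives are right derivatives.

Let $\mathcal D(p,\lambda)$ be the class of datasets with $p$ variables, $\|G\|\le\lambda$ and $\|y\|\le1$. If $b$ is a $\delta$-path for $X$, then $\sqrt\lambda\,b(t/\lambda)$ is a $(\delta/\sqrt\lambda)$-path on $[0,\lambda T]$ for $X/\sqrt\lambda$. We may therefore fix $\lambda$ in the proofs.

Two benchmarks are useful. Discretization with $N\ge\lambda T$ equal steps gives $\delta\le T\lambda^{3/2}/N$, since the loss decreases and so $\|g\|\le\sqrt\lambda$. When $\tau=0$, the $N$-term series gives $\delta\le\sqrt\lambda(\lambda T)^N/N!$.

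### 4.1 A RESTARTED SERIES ALGORITHM

The following algorithm admits variables without evaluating the gradient at each knot. It restarts when their accumulated effect reaches the tolerance.

**Restarted NTGD Algorithm:** Given $h,\delta>0$, set $s=0$ and $b(0)=0$. While $s<T$:

1. Set $\hat g(s)\leftarrow z-Gb(s)$ and update $\hat P(s)$.
2. Set $v\leftarrow\hat P(s)\hat g(s)$ and $w\leftarrow Gv$.
3. For $t>s$, set $\hat g(t)\leftarrow\hat g(s)-(t-s)w$, and continue $\hat P$ and $b$ by (1.2) and (4.1).
4. Replace $s$ by the first $t>s$ at which $t=s+h$ or $\lambda\|b(t)-b(s)-(t-s)v\|=\delta$.

Each cycle uses two evaluations. The output is a $\delta$-path, because $\varepsilon(t)=G\{b(t)-b(s)-(t-s)v\}$ during a cycle.

**Theorem 2.** *Let $0\le\tau\le1$, $\lambda T\ge1$ and $N\ge30\lambda T$. With suitable $h$ and $\delta\le81\,T(\lambda/N)^{3/2}$, the restarted algorithm returns a $\delta$-path with at most $N$ evaluations for every $p$ and every dataset in $\mathcal D(p,\lambda)$.*

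**Proof:** Take $\lambda=1$. Set $n=\lfloor N/4\rfloor$, $h=T/n$ and $\delta^2=52h^2/n$. Since $n\ge N/5\ge6T\ge6$, the stated bound on $\delta$ holds, and $\delta^2(T+2)\le1$.

For the analysis, continue the algorithm to time $T+2$. Restarts cannot accumulate, since $\|b'\|\le\|z\|+\|b\|+\delta$ keeps all velocities bounded. From $\hat g^{tr}b'=\|b'\|^2$ we get $(d/dt)L(b)\le-\|b'\|^2/2+\delta^2/2$. Hence

$$\int_0^{T+2}\|b'\|^2dt\le1+\delta^2(T+2)\le2. \tag{4.2}$$

Let cycle $k$ start at $s_k<T$ and have length $\ell_k\le h$. Let $J_k$ be the set of variables entering in its interior, and put $\gamma_k^2=\sum_{j\in J_k}g_j(s_k)^2$. During the cycle,

$$b'(t)-v_k=\{\hat P(t)-\hat P(s_k)\}g(s_k)-(t-s_k)\hat P(t)Gv_k .$$

If the cycle ends by reaching the tolerance, then $\delta\le\ell_k\gamma_k+\ell_k^2\|v_k\|/2$, and so

$$\delta^2\le h^2\big(2\gamma_k^2+\ell_k\|v_k\|^2/2\big). \tag{4.3}$$

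Since $\|b'(t)\|\ge\{1-(t-s_k)\}\|v_k\|$ during the cycle, (4.2) gives $\sum_k\ell_k\|v_k\|^2\le6$.

A variable $j\in J_k$ is active throughout $[s_k+1,s_k+2]$. For $t$ in that interval,

$$g_j(s_k)=b_j'(t)-\varepsilon_j(t)+\int_{s_k}^t(Gb')_j\,dx .$$

Squaring and averaging over $t$ yields

$$g_j(s_k)^2\le3\int_0^{T+2}\big\{(b_j')^2+\varepsilon_j^2+2(Gb')_j^2\big\}dt .$$

By nesting, each variable belongs to at most one $J_k$. Therefore $\sum_k\gamma_k^2\le3(2+1+4)=21$.

By (4.3), at most $45h^2/\delta^2<n$ cycles end at the tolerance. At most $n$ cycles of length $h$ start before $T$. The total cost is at most $4n\le N$. $\square$

### 4.2 A MATCHING LOWER BOUND

**Theorem 3.** *There is an absolute constant $c>0$, and for each $0<\tau<1$ a constant $C_\tau$, with the following property. Suppose that $\lambda T\ge6$, $N\ge C_\tau(\lambda T)^2$ and $p\ge40N$. Put*

$$\delta=c\,T(\lambda/N)^{3/2}.$$

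*Then there is a distribution on $\mathcal D(p,\lambda)$ under which every algorithm with $N$ evaluations returns a $\delta$-path with probability at most $N^{-2}$.*

We construct data for which every $\delta$-path has order $N$ separated knots. Second differences at these knots will reveal the columns of a hidden orthogonal matrix.

**Example 2.** Take $\lambda=2$, so that $T\ge3$. Set

$$R=\lfloor T\rfloor-1\ge T/2,\qquad n=\lceil8N/R\rceil,\qquad m=Rn\in[8N,9N].$$

Fix $1<\theta<\theta'<\min(2,1/\tau)$. Put $u(t)=e^{-t/T}$, $\kappa=1/2000$, $h=\kappa/(8n)$ and $\delta_0=h/100$. The variables are as follows.

- A *leader*, labeled 0, has $z_0=1/\tau$.
- A set $S$ of $m+1$ *sensors* has $z_S=\theta\mathbf 1$.
- For each round $r=1,\dots,R$, there are $n$ *drivers* with $z_j=u(r)$.
- Each round also has $2n$ *probes*, the $i$th of which has $z_i=u(r)-\kappa-\kappa i/(2n)$.

Group the probes of each round into consecutive disjoint pairs, and number all pairs $1,\dots,m$. Let $d_k$ be the coefficient of the first member of pair $k$ minus that of the second. Let $W=UO$, where $O$ is an $m\times m$ orthogonal matrix and $U$ is a fixed isometry from $\mathbb R^m$ onto $\mathbf 1^\perp\subset\mathbb R^{m+1}$. Write $\zeta=W^{tr}b_S$, and let $\bar b_r$ be the mean coefficient of the drivers in round $r$. Define $G$ by

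$$b^{tr}Gb=\frac{b_0^2}{T}+\sum_{j\ne0}b_j^2+\frac12\zeta^{tr}d-\frac12\sum_r\bar b_r\sum_{i\in\text{probes of }r}b_i. \tag{4.4}$$

This uses $4m+2\le40N$ variables. Any others have $z_j=0$.

Below, $o(1)$ denotes a quantity tending to zero as $T/n\to0$ with $\tau$ fixed, uniformly in $O$ and in the path. Since $T/n\le T^2/(8N)$, a large $C_\tau$ makes all such terms as small as required.

The off-diagonal part of $G$ has norm at most $\sqrt2/2$. Apart from the leader's eigenvalue $1/T$, the spectrum therefore lies in $[1/4,2]$. Consequently,

$$\|y\|^2=z^{tr}G^{-1}z\le T/\tau^2+28m+16\le30m. \tag{4.5}$$

We normalize $y$ at the end of the proof.

**Proposition 3.** *If $C_\tau$ is large enough, every $\delta_0$-path in Example 2 has the following properties. The sensors are active from time zero, and $|b_j'|\le2$ for $j\ne0$. All probes of round $r$ enter in $(r,r+1/50)$, at times at least $2h$ apart. A probe entering at time $t$ has $g_i(t)=u(t)+o(1)$.*

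**Proof:** Let $t^*\le T$ be the largest time such that

$$\max_{j\ne0}|g_j|\le\theta'u,\qquad\max_k|d_k|\le1/n\qquad\text{on }[0,t^*]. \tag{4.6}$$

Both inequalities are strict at zero. We show that they remain strict at $t^*$, which forces $t^*=T$. Until then, all assertions concern $[0,t^*]$, and upper bounds on entry times refer to their minima with $t^*$. By (4.6), $|b_j'|\le\theta'u+\delta_0\le2$ for $j\ne0$.

*Step 1: The threshold and the sensors.* The leader is active from time zero, and $g_0'=-(g_0+\varepsilon_0)/T$. Thus $|g_0-u/\tau|\le\delta_0$. Since $u\ge1/e$ and $\theta'<1/\tau$, the leader attains $\|\hat g\|_\infty$, and the threshold is within $2\delta_0$ of $u$. Hence

$$|g_j|\le u+3\delta_0\ \text{ before entry},\qquad|g_j|\ge u-3\delta_0\ \text{ at entry}. \tag{4.7}$$

The sensors therefore enter at time zero, and the additional variables with $z_j=0$ never enter.

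We have $g_S=\theta\mathbf 1-b_S-Wd/4$ and $\|d\|\le\sqrt m/n=o(1)$. Solving $b_S'=g_S+\varepsilon_S$ gives $\|g_S-\theta e^{-t}\mathbf 1\|=o(1)$. So the first inequality in (4.6) is strict for the sensors. Moreover, $\zeta'=-\zeta-d/4+W^{tr}\varepsilon_S$. It follows that

$$|\zeta_k|\le1/(4n)+\delta_0,\qquad\zeta_k'=O(1/n), \tag{4.8}$$

and that $|\zeta_k|\le\delta_0$ until a member of pair $k$ enters.

*Step 2: The other gradients.* For a driver or probe, (4.4) and (4.8) give

$$|g_j'+b_j'|\le\theta'u/2+o(1).$$

In particular, $|g_j'|\le4$. Suppose $|g_j(t^*)|=\theta'u(t^*)$. By (4.7), variable $j$ is active just before $t^*$, and there

$$|g_j|'\le-\theta'u/2+o(1)<-\theta'u/3\le\theta'u' .$$

Then $|g_j|>\theta'u$ just before $t^*$, a contradiction. The first inequality in (4.6) is therefore strict for all variables.

*Step 3: The entries in round $r$.* Until a probe of the round enters, each inactive driver has gradient exactly $u(r)$. Until any member of the round enters, the probe gradients lie between $u(r)-2\kappa-o(1)$ and $u(r)-\kappa+o(1)$.

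Since $|u'|\ge1/(eT)$ and $T\delta_0=o(1)$, (4.7) places the first entry at $r+o(1)$. A probe approaches the threshold at speed at most $4+1/3$, so none enters before $r+\kappa/5$. All drivers consequently enter at $r+o(1)$.

On $I_r=[r+\kappa/5,\,r+1/50]$, the gradients of the round are at least $e^{-1}-2\kappa-4/50-o(1)$. Thus $1/4\le\bar b_r'\le2$ there. The function

$$F(t)=u(r)-\kappa+\bar b_r(t)/4-u(t)$$

satisfies $1/16\le F'\le1$ on $I_r$ and $F(r+\kappa/5)\ge-\kappa$. If the $i$th probe belongs to pair $k$ and is inactive, then

$$g_i-u=F-\kappa i/(2n)\mp\zeta_k/4. \tag{4.9}$$

By (4.7), every probe enters by time $r+\kappa/5+32\kappa+o(1)<r+1/50$.

By (4.7)–(4.9), the members of a pair enter within $O(1/n)$ of each other. Applying (4.8) again, we find $|\zeta_k|\le\delta_0+O(n^{-2})\le2\delta_0$ until both have entered. Thus $F\le\kappa i/(2n)+4\delta_0$ while probe $i$ is inactive, and

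$$|F(t_i)-\kappa i/(2n)|\le4\delta_0\le\kappa/(8n).$$

The bounds on $F'$ now give

$$2h=\kappa/(4n)\le t_{i+1}-t_i\le12\kappa/n. \tag{4.10}$$

*Step 4: The differences.* The same bounds show that exactly one member of pair $k$ is active for a time of at most $12\kappa/n$. Hence $|d_k|\le24\kappa/n$ until both have entered. Afterwards,

$$|d_k'+d_k|\le\kappa/(2n)+|\zeta_k|/2+2\delta_0\le1/(2n).$$

So $|d_k|\le1/(2n)$ throughout. Both inequalities in (4.6) are strict, and $t^*=T$. The assertions follow from Steps 1 and 3. $\square$

**Proof of Theorem 3:** Let $b$ be a $\delta_0$-path. Fix a pair $k$, and let $t$ be the entry time of its first probe. This time can be read from $b$, as the moment when that coefficient leaves zero. Write

$$\nabla^2f=f(t+h)-2f(t)+f(t-h).$$

By Proposition 3, the entering probe has $\nabla^2b_i=h\{u(t)+o(1)\}$, and no other probe enters in $[t-h,t+h]$. The vector of gradients other than $g_0$ has derivative of norm $O(\sqrt m)$. The vector of second differences of all other probes therefore has norm at most

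$$O(h^2\sqrt m)+2h\delta_0=o(h).$$

Consequently, $\|\nabla^2d-hu(t)\mathbf e_k\|=o(h)$.

The function $Y=4(\theta\mathbf 1-b_S-b_S')$ is determined by the output alone. Since the sensors are active, $Y=Wd-4\varepsilon_S$. Hence

$$\Big\|\frac{U^{tr}\nabla^2Y}{hu(t)}-O\mathbf e_k\Big\|\le\frac{16e\,\delta_0}{h}+o(1)\le\frac12. \tag{4.11}$$

Normalizing the estimate in (4.11) gives a unit vector $\hat o_k$ with $\hat o_k^{tr}O\mathbf e_k\ge\sqrt3/2$. This holds for every $k$.

Now draw $O$ uniformly. The vector $z$ does not depend on $O$, and a product with $G$ can be formed from one product with $O$ and one with $O^{tr}$. Apply the above reconstruction to the algorithm's output, taking arbitrary unit vectors where it is undefined. By Proposition 1(ii), the output is a $\delta_0$-path with probability at most $10/m^2\le N^{-2}$.

Finally, divide $y$ by $(30m)^{1/2}$. By (4.5), the data then belong to $\mathcal D(p,2)$. The tolerance becomes

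$$\frac{\delta_0}{(30m)^{1/2}}=\frac{\kappa R}{800\sqrt{30}\,m^{3/2}}\ge c\,T(2/N)^{3/2}$$

for an absolute $c>0$. Rescaling gives the result for general $\lambda$. $\square$

## 5. DISCUSSION

The rate in Theorem 3 of Zhang (2007) does not extend to entire nested trajectories uniformly in the dimension, even if the series is replaced by any other method based on gradient evaluations. If the exact trajectory is the target, reading all of $G$ is optimal up to a constant factor. If backward error is acceptable, then in the range of our Theorem 3 the best method for NTGD improves the discretization bound $T\lambda^{3/2}/N$ by a factor of order $\sqrt N$. The constants in that rate do not depend on $\tau$, although the range of $N$ does.

These are worst-case results for squared loss, and we have not optimized the constants. They do not address typical data or algorithms with direct access to the entries of $X$. Example 1 uses near ties, and Example 2 has one unstandardized column. Our backward error lower bound does not cover $\tau=1$ or budgets below $C_\tau(\lambda T)^2$. The optimal backward error for PGS and NTRR, and for selectors that let variables leave, is also not determined here.
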